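\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}

\title{Searching for a Watchful Target of Equal Speed with Imperfect Perception: The Trade-off between Time and Team Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long $m$ searchers need to locate an evading target on an $n\times n$ grid when their identical sensors produce false alarms and missed detections. The target sees the searchers and has the same mobility, the sensing radius is at least that mobility, and the team must name the target's cell with error probability at most $\delta$. For a fixed team with sufficiently accurate sensors, the optimal expected time is $\exp(n^{1/k+o(1)})$, where $k=1+\lfloor\log_2m\rfloor$. For arbitrary informative sensors, the lower and upper bounds each hold with $m$ divided by an explicit constant. For all such sensors, a deadline $n^A$ requires a team of polynomial size, and the exponent of the smallest team is asymptotic to $1/\log_2A$ as $A$ grows. The lower bounds come from a randomized evasion strategy that holds off about half of the remaining searchers at each scale. The upper bounds come from an H-tree formation followed by a confirmation test.
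\end{abstract}

\section{Introduction}

A team of robots looking for an intruder faces two difficulties. Its sensors are unreliable, and the intruder reacts to the team's motion. Zhang, Liang and Liu \cite{ZLL} recently combined both in a partially observable stochastic game on a grid. They gave sufficient conditions for the searchers' belief to cross a detection threshold almost surely, and they identified the probability of covering the target as the deciding quantity. Their quantitative criterion assumes a lower bound on that probability. Their simulations indicate a strong dependence on the number of searchers. This leaves open how often a team can actually cover an evader, and how long a correct detection takes.

Much is known when the target cannot see the searcher and contacts are recognized without error. The search time is then roughly proportional to the area \cite{Gal,Adler}. Moving targets have also been studied with noisy queries \cite{CT,KSJ} and with exact set queries \cite{LLD}. In those models the sensor can be pointed anywhere at each step, so there is no approaching searcher to avoid.

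The closest earlier work concerns an invisible robber who sees the cops. Isler and Karnad \cite{IK} and Kehagias, Mitsche and Pra{\l}at \cite{KMP} observed that blind cops can win by guessing an entire winning play of the visible game. On our grid this gives expected time $\exp(O(n))$. Isler and Karnad also showed that loss of visibility can increase the capture time exponentially. At the other extreme, order $n$ searchers with perfect sensors sweep the grid in linear time. We are not aware of published matching bounds between these extremes, even for perfect sensors.

A second line of work treats a visible robber who is faster than the cops. Balister, Bollob\'as, Narayanan and Shaw \cite{BBNS} used a multiscale strategy to evade $\exp(\Omega(\log n/\log\log n))$ cops. Gillott \cite{Gillott} showed that the number of cops needed against speed two lies between orders $n^{0.03}$ and $n^{0.999}$. We borrow from these papers the ideas of tolerating geometrically more pursuers at each larger scale and of building teams recursively. Their evasion strategies rely on a speed advantage. Our target has none, and a single searcher who could see it would catch it. It can escape only by being unpredictable.

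We work in the motion and sensing model of \cite{ZLL}, with a square grid, identical sensors, equal mobilities, and a sensing radius no smaller than the mobility. The target observes the searchers. Our contributions are the following.
\begin{itemize}
\item We find the exponent of the optimal search time for a fixed team. If the sensors are accurate enough for the required reliability, the time is $\exp(n^{1/k+o(1)})$ with $k=1+\lfloor\log_2m\rfloor$. The exponent is thus $1$ for one searcher, $1/2$ for two or three, and $1/3$ for four to seven. For weaker sensors, $m$ is replaced by $m/\lambda_-$ in the lower bound and by $m/\lambda_+$ in the upper bound, where $\lambda_-\le\lambda_+$ are explicit constants (Theorem~\ref{thm_main}(i)).

\item We find the team size needed for a deadline $n^A$. For any informative sensors, any $\eta\in(0,1)$, large $A$ and $n\ge A$, it lies between $\frac12n^{(1-\eta)/\log_2A}$ and $\lambda_+n^{1/\log_2A}$. Hence no team of size $n^{o(1)}$ succeeds in polynomial time (Theorem~\ref{thm_main}(ii)).

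\item We give a distributed algorithm that attains the upper bounds. We also show that $\lambda_+$ searchers succeed in polynomial time if they are strictly faster than the target, or if the target is blind (Proposition~\ref{prop_fast}).
\end{itemize}

Section~\ref{sec-pre} collects two tools and Section~\ref{sec-pf} defines the game. Section~\ref{sec-det} proves the lower bound. Section~\ref{sec-alg} gives the algorithm and derives the trade-off. Section~\ref{sec-num} evaluates the bounds on examples, and Section~\ref{sec-con} lists the remaining gaps.

\textbf{Notations:} We write $\lVert\cdot\rVert$ for the maximum norm and $\lVert\cdot\rVert_1$ for the sum norm on $\mathbb{R}^2$. The letter $C$ denotes constants that may depend on the mobility, the sensor parameters and the error tolerance. They never depend on $n$, $m$, $k$ or $\varepsilon$.

\section{Preliminaries}\label{sec-pre}

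\subsection{Filtration and Concentration}

We use the following form of the Azuma--Hoeffding inequality \cite{Hoeffding}.

\begin{lemma}\label{lem_azuma}
Let $\{\mathcal F_i\}$ be a filtration and let $A_i\in\mathcal F_i$ satisfy $\PP(A_i|\mathcal F_{i-1})\le p$. For $x>0$, the probability that at least $(p+x)N$ of $A_1,\dots,A_N$ occur is at most $e^{-2x^2N}$.
\end{lemma}

\subsection{Coarse Copies of a Path}

Let $\mathcal A=\{0,\dots,n-1\}^2$ with $n\ge2$, and fix an integer $r\ge1$. A \emph{path} is a sequence $w_t\in\mathcal A$ with $\lVert w_{t+1}-w_t\rVert\le r$. A \emph{$q$-block} is a time interval $[aq,(a+1)q]$ with $a$ a nonnegative integer.

For an integer $q\ge2$, let $\lfloor\cdot\rfloor_q$ round each coordinate down to a multiple of $rq$. The \emph{coarse copy} $w^{[q]}$ is linear on each $q$-block and satisfies
$$
w^{[q]}_0=\lfloor w_0\rfloor_q,\qquad w^{[q]}_{(a+1)q}=\lfloor w_{aq}\rfloor_q .
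$$
We put $w^{[1]}=w$.

\begin{lemma}\label{lem_coarse}
For every $q\ge1$ the following hold.
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item $w^{[q]}$ is a path, and $\lVert w^{[q]}_t-w_t\rVert\le3rq$.
\item Its values on $[aq,(a+1)q]$ are determined by $w_0,\dots,w_{aq+1}$.
\item At multiples of $q$, its coordinates lie in a fixed set that meets every interval of length $2rq$ in at most $2r+1$ points.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
The case $q=1$ is immediate. For $q\ge2$, a coordinate of $w$ changes by at most $rq$ over a block, so its rounded value changes by $0$ or $\pm rq$. The slopes of $w^{[q]}$ are therefore $0$ or $\pm r$. The point $w^{[q]}_t$ is a convex combination of rounded positions that are at most $2q$ steps old, which gives the distance bound. Items (ii) and (iii) follow from the definition.
\hfill$\square$

\section{Problem Formulations}\label{sec-pf}

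\subsection{Mobile Target Search}

The searchers $V=\{1,\dots,m\}$ choose initial cells $v^i_0\in\mathcal A$. The target sees them and chooses $w_0$. At each time $t\ge1$, all players move simultaneously. A searcher moves by at most $r_{m,s}$ and the target by at most $r_{m,t}$ in the maximum norm. Several players may share a cell.

Searcher $i$ then \emph{covers} the cells within distance $r_s$ of $v^i_t$ and returns a binary report for each of them. A report is positive with probability $p_d$ at the target's cell and with probability $p_f$ elsewhere. Given the positions, the reports are independent.

\begin{assumption}\label{ass_main}
The sensors satisfy $0\le p_f<p_d\le1$. The mobilities satisfy $r_{m,s}=r_{m,t}=r$ for an integer $r$ with $1\le r\le r_s$.
\end{assumption}

A search strategy is any randomized rule based on the past reports of the whole team. It also chooses a stopping time $\tau\ge1$ and a declared cell $\hat w$. A target strategy is any randomized rule based on all positions and reports up to the previous step. Neither side sees the other's random seed.

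\begin{definition}[reliable search]\label{def_reliable}
Fix $\delta\in(0,1/2)$. A search strategy is \emph{reliable} if, against every target strategy, $\tau<\infty$ a.s. and $\PP(\hat w\ne w_\tau)\le\delta$. The \emph{optimal search time} is
$$
T^*(n,m)=\inf_{\sigma\ \mathrm{reliable}}\ \sup_{\pi}\ \EE_{\sigma,\pi}[\tau],
$$
where $\pi$ ranges over target strategies and $\inf\emptyset=\infty$.
\end{definition}

\begin{remark}
The $\alpha$-detectability of \cite{ZLL} asks that a particular belief map eventually develop a single sharp peak. It does not require the peak to be at the target. Definition~\ref{def_reliable} asks for a correct answer and permits any filter and any amount of communication.
\end{remark}

\textit{Problem 1 (limits of detection)}: For how long can the target prevent reliable detection by $m$ searchers?

\textit{Problem 2 (optimal strategy)}: Can a distributed strategy match this limit?

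\subsection{Squad Sizes}

A \emph{squad} is a group of searchers that always share a cell. Sensor quality enters our bounds through two squad sizes. Put
$$
D=(2r+1)^2,\qquad \omega=\frac{p_d}{p_f},\qquad \Omega=\frac{p_d(1-p_f)}{p_f(1-p_d)},
$$
so that $1<\omega\le\Omega\le\infty$. With $\lambda$ ranging over positive integers, define
\begin{equation}\label{eq_lambda}
\lambda_-=\min\Big\{\lambda:\Omega^\lambda\ge\frac{1-\delta}{\delta}\Big\},\qquad
\lambda_+=\min\Big\{\lambda:\Omega^\lambda\ge\frac{4D}{\delta},\ \omega^\lambda\ge2D\Big\}.
\end{equation}
We call the sensors \emph{accurate} if $\lambda_+=1$. This always holds when $p_f=0$. For $0<p_f<p_d<1$, both sizes equal $\ln(1/\delta)/\ln\Omega+O(1)$ as $\delta\to0$.

\section{Detectability}\label{sec-det}

This section answers Problem 1. We construct a target that keeps all but $\lambda-1$ searchers away for a long time. We then show that $\lambda_--1$ nearby searchers cannot locate it reliably.

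Fix integers $\lambda,k\ge1$ and a number $\varepsilon\in(0,1/2]$. If $\lambda>1$, assume $p_d<1$. Constants in this section may also depend on $\lambda$. Put
\begin{equation}\label{eq_nu}
\beta=\frac2{1+\varepsilon},\qquad m_j=\lambda\beta^j,\qquad \nu=n^{1/k},\qquad \Theta=\frac{\ln(e\nu)}{\varepsilon}\ge2 .
\end{equation}
Throughout the section, the origin is a central cell and lengths are measured in units of $r$. The target moves on $\mathbb Z^2$, every player has speed at most $1$, and the sensing radius is $\varrho=r_s/r$.

\subsection{Clearance and Random Dashes}

A target that runs at full speed along an axis keeps its lead over every searcher behind it. To put half of a group behind, it must be separated from nearly the whole group in one common coordinate. The next quantity measures this. Write $v^i=(x_i,y_i)$. For $S\subseteq V$ and target position $w$, define
$$
P(S)=\sum_{i,i'\in S}\varphi\big(w-(x_i,y_{i'})\big),\qquad
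\varphi(z)=(1+\lVert z\rVert)^{-1/2},\qquad
\cl_j(S)=\frac{(\varepsilon m_j)^4}{P(S)^2}.
$$
We call $\cl_j(S)$ the \emph{clearance}; it is infinite for $S=\emptyset$. The sum includes virtual searchers, which take one coordinate from each of two real ones. These points also have speed at most $1$. Hence the clearance changes by a factor of at most $3$ in one step.

\begin{lemma}\label{lem_split}
Let $j\ge1$, $|S|<m_j$ and $\cl_j(S)\ge R\ge1$.
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item Every $i\in S$ satisfies $1+\lVert w-v^i\rVert\ge R/(\varepsilon m_j)^4$.
\item There are an axis direction $e$ and a set $S'\subseteq S$ such that $|S'|<m_{j-1}$, $\cl_{j-1}(S')\ge R/16$, and $\langle w-v^i,e\rangle>R-1$ for all $i\in S\setminus S'$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Item (i) follows from $\varphi(w-v^i)\le P(S)$.

For (ii), let $n_x$ count the members of $S$ whose first coordinate is within $R-1$ of the target's. Define $n_y$ likewise. Then
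$$
n_xn_yR^{-1/2}\le P(S)\le(\varepsilon m_j)^2R^{-1/2},
$$
so we may assume $n_x\le\varepsilon m_j$. Each other member lies more than $R-1$ to the left or to the right. Remove the larger of these two groups, and let $e$ point away from it. The remaining set satisfies
$$
|S'|\le\frac{|S|+n_x}2<\frac{(1+\varepsilon)m_j}2=m_{j-1}.
$$
The clearance bound holds because $P(S')\le P(S)$ and $\beta^4\le16$.
\hfill$\square$

Running preserves a lead but does not shake anyone off. For that, the target randomizes its velocity. A \emph{$(U,H)$-dash} in an axis direction $e$, with integers $0\le U\le H$, is the motion
$$
w_t=w_0+\Big(\lfloor u\min(t,U)\rfloor+\max(t-U,0)\Big)e+\Big(\lfloor u't\rfloor-\sum_{l=1}^t\xi_l\Big)e^\perp,\qquad 0\le t\le H.
$$
Here $e^\perp$ is a perpendicular unit vector, $u$ and $u'$ are uniform on $[0,1]$, the $\xi_l$ are fair bits, and all of these are independent. Each step has norm at most $1$. The progress along $e$ by time $t$ is at least $t-U$.

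\begin{lemma}\label{lem_dash}
Let $v_t\in\mathbb R^2$ have speed at most $1$ and be independent of the dash. There is an absolute constant $C_0\ge4$ such that:
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item $\PP(\lVert w_t-v_t\rVert\le\varrho)\le(2\varrho+1)/t$ for $1\le t\le H$;
\item $\EE[\varphi(w_H-v_H)]\le C_0H^{-1/2}$;
\item if $U\ge1$, then for given $w_0,v_0$,
$$
\EE\Big[\max_{t\le H}\varphi(w_t-v_t)\Big]\le C_0\bigg(\varphi(w_0-v_0)+\sqrt{\frac{1+\ln(H/U)}U}\bigg).
$$
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Condition on $v$ and on the bits. The sideways coordinate of $w_t$ is uniform on $t$ consecutive integers, which gives (i). It also bounds the expectation in (ii) by $\frac2H\sum_{l=1}^Hl^{-1/2}\le4H^{-1/2}$.

For (iii), put $d_t=\lVert w_t-v_t\rVert$. The forward coordinate is independent of the sideways one and is uniform on $\min(t,U)$ integers. Thus
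\begin{equation}\label{eq_ball}
\PP(d_t\le R)\le\frac{(2R+1)^2}{t\min(t,U)}.
\end{equation}
Let $R\ge1$ be an integer with $d_0\ge9R$. Suppose $d_t\le R$ for some $t$, and let $t'$ be the largest multiple of $R$ not exceeding $t$. Then $d_{t'}\le3R$, which forces $t'\ge d_0/3$. Summing \eqref{eq_ball} over such $t'$ gives
$$
\PP\Big(\min_{t\le H}d_t\le R\Big)\le49\sum_{l\ge d_0/(3R)}\frac1{l^2}+\frac{49R}U\sum_{U<lR\le H}\frac1l\le c_0R\mu,
\qquad \mu=\frac1{1+d_0}+\frac{1+\ln(H/U)}U,
$$
with $c_0$ absolute. After enlarging $c_0$, the final bound is trivial for $d_0<9R$ and extends to real $R\ge1$. The expectation in (iii) is therefore at most $\int_0^1\min(1,c_0\mu y^{-2})\,dy\le2\sqrt{c_0\mu}$.
\hfill$\square$

\subsection{The Evasion Strategy}

The strategy has levels $1,\dots,k+1$ and nested sets $V=S_k\supseteq S_{k-1}\supseteq\dots\supseteq S_0$. At level $j\le k$, the target runs away from $S_j\setminus S_{j-1}$ and watches $S_{j-1}$. If the watched set comes close, the target descends one level to deal with it. The scales are chosen so that these interruptions never use up a lead.

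Define
\begin{gather*}
G=(1000C_0)^2,\qquad Q=\lceil G^2\varepsilon^{-4}\ln(e\nu)\rceil,\qquad R_1=\lceil8(\varrho+3)\lambda^4\rceil,\qquad H_1=QR_1,\\
E=(\lambda-1)(2\varrho+1)(1+\ln H_1),\qquad N_0=\bigg\lceil18\Big(\frac{1-p_f}{1-p_d}\Big)^{2E}\bigg\rceil,\qquad B=2^kN_0R_1,\\
K=\Big\lfloor\frac{\nu}{2000\,rN_0H_1}\Big\rfloor,\qquad \Lambda=64KQ,\qquad N=kK,
\end{gather*}
where $N_0=18$ if $\lambda=1$. Since $\Theta\ge2$, each of $Q$, $H_1$ and $N_0$ is at most a constant power of $\Theta$. So there is a constant $C_1$ such that $\nu\ge\Theta^{C_1}$ implies
\begin{equation}\label{eq_K}
K\ge100,\qquad \frac N{20000}\ge\frac{k\nu}{\Theta^{C_1}},\qquad 64G\le\Lambda\le\frac{\nu}{28\,rN_0R_1}.
\end{equation}

Play consists of \emph{moves}, which are grouped into \emph{epochs}. In move number $h=0,1,\dots$ of an epoch, put $s=2^{-h/K}$ and
$$
R_j=sB\Lambda^{j-1},\qquad U_j=\lceil QsB\Lambda^{j-2}\rceil,\qquad H_j=\Lambda U_j\qquad(2\le j\le k).
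$$
The top level uses $U_{k+1}=QB\Lambda^{k-1}$ and $H_{k+1}=100U_{k+1}$. The moves are as follows.
\begin{itemize}
\item \emph{Level $k+1$.} Make a $(U_{k+1},H_{k+1})$-dash toward the origin, along an axis on which the target's coordinate is largest in absolute value. Abort as soon as $\cl_k(S_k)<R_k$. The move succeeds if it is not aborted, ends with $\cl_k(S_k)\ge GB\Lambda^{k-1}$, and has sideways displacement at most $0.7H_{k+1}$ in absolute value.

\item \emph{Level $j$, $2\le j\le k$.} Make a $(U_j,H_j)$-dash in direction $e_j$. Abort as soon as $\cl_{j-1}(S_{j-1})<R_{j-1}$. The move succeeds if it is not aborted and ends with $\cl_j(S_j)\ge GR_j$.

\item \emph{Level $1$.} Make up to $N_0$ successive $(0,H_1)$-dashes in direction $e_1$. The move succeeds as soon as one of them ends with $\cl_1(S_1)\ge GR_1$.
\end{itemize}

Every epoch starts at level $k+1$ and ends with the first success at that level. A success at a lower level raises the level by one. A failure at level $1$ leaves the level unchanged. After a failure at level $j+1\ge2$, the target applies Lemma~\ref{lem_split}(ii) to $S_j$ with $R=R_j/4$, using the value of $R_j$ in the failed move. This defines $e_j$ and $S_{j-1}$, and play continues at level $j$.

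The target starts at a point $(0,y)$ with $0\le y<H_{k+1}$ and $\cl_k(V)\ge GB\Lambda^{k-1}$. If $m<m_k$, such a point exists, because the average of $P(V)$ over these points is at most $4m_k^2H_{k+1}^{-1/2}$.

The \emph{breakdown time} $\zeta$ is the end of the first move at which more than $N/100$ of the last $N$ moves have failed. If fewer than $N$ moves have been made, all of them are counted. After $\zeta$ the target stands still. The strategy uses only the searchers' positions.

\begin{proposition}\label{prop_evade}
Suppose Assumption~\ref{ass_main} holds, $m<\lambda\beta^k$ and $\nu\ge\Theta^{C_1}$. Against every search strategy:
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item up to time $\zeta$, at most $\lambda-1$ searchers are within distance $\varrho+2$ of the target;
\item the target never leaves the grid;
\item $\PP(\zeta\le T)\le T\exp(-k\nu/\Theta^{C_1})$ for every integer $T\ge1$.
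\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
All statements below concern play up to $\zeta$.

\emph{Step 1: invariants.} In an unfinished epoch the successes do not outnumber the failures, since the level never exceeds $k+1$. Hence $h<N$ and $s\ge2^{-k}$. It follows that $R_j\ge\Lambda R_{j-1}$ and $H_j\ge QR_j$ for $2\le j\le k$, and that $U_j\ge QR_{j-1}$ for $2\le j\le k+1$. Also,
\begin{equation}\label{eq_duration}
\text{a move at level } j\le k \text{ lasts at most } 2QsB\Lambda^{j-1}\text{ steps.}
\end{equation}

We claim that every move at level $j+1\ge2$ starts with
\begin{equation}\label{eq_fresh}
|S_j|<m_j,\qquad \cl_j(S_j)\ge GR_j .
\end{equation}
If a move starts this way, the abort rule and the one-step bound on clearance give
\begin{equation}\label{eq_safe}
\cl_j(S_j)\ge R_j/4\quad\text{throughout the move.}
\end{equation}
So Lemma~\ref{lem_split}(ii) applies after a failure. It yields $|S_{j-1}|<m_{j-1}$ and, for $j\ge2$, $\cl_{j-1}(S_{j-1})\ge R_j/64\ge GR_{j-1}$. After a success, \eqref{eq_fresh} for the next move follows from the success condition. The radii do not increase within an epoch, and the top-level success condition does not involve $s$. This proves the claim by induction.

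\emph{Step 2: proof of (i).} Consider a split that defines $e_j$ and $S_{j-1}$. Let $s^0$ and $R^0_j$ be the values of $s$ and $R_j$ used in it. The target's lead $\langle w-v^i,e_j\rangle$ over each $i\in S_j\setminus S_{j-1}$ then exceeds $R^0_j/4-1$. We bound its loss while the level stays at most $j$.

For $j=1$ nothing is lost, since the target runs at full speed. For $j\ge2$, a move at level $j$ loses at most $U_j$. A move at a lower level loses at most twice its duration. By \eqref{eq_duration}, either loss is at most $4QsB\Lambda^{j-2}$. The later values of $s$ in the epoch sum to at most $s^0/(2^{1/K}-1)\le2Ks^0$. The total loss is therefore at most
$$
8KQs^0B\Lambda^{j-2}=R^0_j/8 .
$$
In both cases the lead stays above $R_1/8-1\ge\varrho+2$.

During a move at level $j+1$, every searcher outside $S_j$ belongs to one of these groups and is therefore farther than $\varrho+2$. If $j=0$, we are done because $|S_0|<\lambda$. If $j\ge1$, then $R_j\ge16^{j-1}R_1$ and $(\varepsilon m_j)^4\le16^{j-1}\lambda^4$. Lemma~\ref{lem_split}(i) and \eqref{eq_safe} give $1+\lVert w-v^i\rVert\ge2(\varrho+3)$ for all $i\in S_j$. Thus at levels above $1$ no searcher is within $\varrho+2$.

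\emph{Step 3: proof of (ii).} Write $H=H_{k+1}$. Every move lasts at most $H$ steps, so it changes $\lVert w\rVert_1$ by at most $2H$. A successful top-level move that starts at $\lVert w\rVert_1\ge2H$ decreases this norm by at least $0.99H-0.7H\ge H/4$.

Among any $N$ consecutive moves completed before $\zeta$, at most $N/100$ fail. At most $N/100+k\le N/50$ are successes below the top level. So at least $0.97N$ are top-level successes. If all $N$ moves start at norm at least $2H$, their net effect is at most $-0.97NH/4+0.06NH<0$.

Now consider the last move that started at norm below $2H$. It ends below $4H$. Divide the later moves into groups of $N$, followed by at most $N$ further moves. This shows that always $\lVert w\rVert_1\le4H+2NH\le3NH$. By \eqref{eq_K},
$$
7rNH\le14\,rkB\Lambda^k\le7rN_0R_1(4\Lambda)^k\le\nu^k=n .
$$
The target therefore stays within $3n/7$ cells of the central cell, which is inside the grid.

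\emph{Step 4: proof of (iii).} Generate each report as the maximum of two independent bits. The first equals $1$ with probability $p_f$. The second is used only at the target's cell and equals $1$ with probability $(p_d-p_f)/(1-p_f)$.

Condition on the history at the start of a dash. The \emph{null trajectories} are those the searchers would follow if all later second bits were $0$. They are independent of the dash, so Lemma~\ref{lem_dash} applies to them and to their virtual searchers.

At a level $j+1\ge2$ no searcher covers the target, by Step 2. The true trajectories thus equal the null trajectories until the move ends. An abort requires $P(S_j)>(\varepsilon m_j)^2R_j^{-1/2}$. We have $H_{j+1}/U_{j+1}\le\Lambda\le\nu$. By Lemma~\ref{lem_dash}(iii), \eqref{eq_fresh} and Markov's inequality, an abort has probability at most
$$
C_0\Big(G^{-1/2}+\varepsilon^{-2}\sqrt{\ln(e\nu)/Q}\Big)\le\frac2{1000}.
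$$
By Lemma~\ref{lem_dash}(ii), the final clearance condition fails for the null trajectories with probability at most
\begin{equation}\label{eq_end}
C_0\varepsilon^{-2}\sqrt{G/Q}\le\frac1{1000}.
\end{equation}
The sideways condition at the top level fails only if the sum of the bits differs from $H/2$ by more than $0.2H$. By Lemma~\ref{lem_azuma}, this has probability at most $2e^{-0.08H}\le1/1000$. So the move fails with probability at most $1/200$.

At level $1$, members of $S_0$ may cover the target and learn something. Count the pairs $(t,i)$ for which $i\in S_0$ covers the target at time $t$ on the null trajectories. By Lemma~\ref{lem_dash}(i), the expected count in one dash is at most $E$. The bound \eqref{eq_end} also holds at this level. Hence, with probability at least $1/3$, the count is at most $2E$ and the null trajectories meet the final clearance condition. Given this, the second bits at all counted pairs vanish with probability at least $((1-p_d)/(1-p_f))^{2E}$, read as $1$ when $\lambda=1$. In that event the true and null trajectories agree. Each dash thus succeeds with conditional probability at least $6/N_0$, and the move fails with probability at most $e^{-6}<1/200$.

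Every move takes at least one step. Apply Lemma~\ref{lem_azuma} with $p=x=1/200$ to the $N$ moves that begin with each of the first $T$ moves, counting no failures after $\zeta$. This gives $\PP(\zeta\le T)\le Te^{-N/20000}$, and \eqref{eq_K} finishes the proof.
\hfill$\square$

\subsection{Lower Bound on the Search Time}

\begin{theorem}\label{thm_lower}
Suppose Assumption~\ref{ass_main} holds. There is a constant $C$ with the following property. Let $k\ge1$ and $\varepsilon\in(0,1/2]$, and define $\Theta$ by \eqref{eq_nu}. If $m<\lambda_-\big(\frac2{1+\varepsilon}\big)^k$ and $n^{1/k}\ge\Theta^C$, then
$$
\ln T^*(n,m)\ge\frac{k\,n^{1/k}}{\Theta^C}.
$$
\end{theorem}

\noindent\textbf{Proof.}
Take $\lambda=\lambda_-$. If $\lambda>1$, then $\Omega<\infty$ and so $p_d<1$, as required. Let the target use the strategy above against a reliable search strategy, with the searchers standing still after $\tau$.

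Fix $t\ge1$. Condition on the history through time $t-1$, on the searchers' seed, and on the variables $u,u'$ of the dash containing step $t$. Suppose $\zeta\ge t$. The searchers' positions at time $t$ are now fixed. The cell $w_t$ is chosen between two distinct cells by a fresh fair bit. A searcher covering either cell was within $\varrho+2$ of the target at time $t-1$. By Proposition~\ref{prop_evade}(i), there are at most $\lambda-1$ such searchers.

Flipping the bit changes the probability of one such searcher's reports by a factor of at most $\Omega$. It does not affect the other reports, and it turns a correct declaration into a wrong one. Hence
$$
\PP(\tau=t\le\zeta,\ \hat w=w_t)\le\Omega^{\lambda-1}\,\PP(\tau=t\le\zeta,\ \hat w\ne w_t),
$$
with $\Omega^0=1$. Summing over $t\le T$ gives
$$
1-\delta\le\delta\,\Omega^{\lambda-1}+\PP(\zeta\le T)+\PP(\tau>T).
$$
By \eqref{eq_lambda}, the number $c=1-\delta-\delta\,\Omega^{\lambda-1}$ is positive. Put $X=k\nu/\Theta^{C_1}$ and $T=\lfloor ce^X/2\rfloor$. Proposition~\ref{prop_evade}(iii) yields $\PP(\tau>T)\ge c/2$, so $\EE[\tau]\ge c^2e^X/4$. Since $X\ge2^{C-C_1}$, a large enough $C$ gives $\ln\EE[\tau]\ge X/2\ge k\nu/\Theta^C$.
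\hfill$\square$

\begin{remark}
If $m<\lambda_-$, no reliable strategy exists. The same bit-flipping argument applies to a target that chooses between two fixed adjacent cells at every step.
\end{remark}

\section{Distributed Algorithm for Reliable Search}\label{sec-alg}

This section answers Problem 2. As in \cite{IK,KMP}, the searchers guess a winning play. The new point is a pursuit rule with very few possible plays. A confirmation test then separates a correct guess from false alarms.

\subsection{Interception by an H-Tree Formation}

A \emph{plan} consists of feasible trajectories for the squads from fixed starting cells, an end time $t^*$, and a designated squad. For the moment, suppose that the searchers may use $w_0,\dots,w_t$ in choosing their positions at time $t$. We call such a rule \emph{informed}.

\begin{lemma}\label{lem_tree}
Let $k\ge1$ and $\kappa=\lceil n^{1/k}\rceil$. There is an informed rule for $2^{k-1}$ squads of mobility $r$ that ends, for every path $w$, at a time $t^*\le8\kappa^k$ with its designated squad at $w_{t^*}$. As $w$ varies, the rule produces at most $\exp(Ck\kappa)$ plans.
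\end{lemma}

\noindent\textbf{Proof.}
We describe the motion in $\mathbb Z^2$. Clipping each coordinate to $[0,n-1]$ afterwards preserves both the speed bound and the final meeting.

Put $q_i=\kappa^{k-i}$ for $0\le i\le k$, and $q_{k+1}=1$. Let $f_i$ be the horizontal unit vector for even $i$ and the vertical one for odd $i$. Label the squads by $(\sigma_2,\dots,\sigma_k)\in\{\pm1\}^{k-1}$.

\emph{Formation.} There are stages $0,\dots,k$. In stage $i$, the active squads are carried rigidly by one or two moving points, called \emph{jaws}. A squad's offset from its jaw is
$$
\sum_{l=\max(i+1,2)}^k6rq_{l-1}\sigma_lf_l .
$$
Stages $0$ and $1$ share a single jaw, which starts at $(0,0)$. Each stage ends with a winning jaw. At the start of stage $i\ge2$, the previous winner, located at a point $p$, is replaced by the two jaws $p\pm6rq_{i-1}f_i$. Each takes the squads with the corresponding sign $\sigma_i$. No squad moves in this replacement.

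\emph{Motion.} In stage $i\ge1$, the jaws copy the $f_{i-1}$-coordinate of $w^{[q_i]}$. In stage $0$ the vertical coordinate stays $0$.

Along $f_i$ the jaws move one $q_{i+1}$-block at a time. Let $g$ be the $f_i$-coordinate of $w^{[q_{i+1}]}$. By Lemma~\ref{lem_coarse}(ii), its value at the end of a block is available for the first step of that block. If that value is within $rq_{i+1}$ of a jaw, this jaw wins, with ties broken in a fixed way. The winner moves to that value at full speed and holds it until the block ends. The stage then ends. The loser and its squads stop for good at the start of this block. If no jaw wins, the jaws advance at speed $r$ throughout the block. A single jaw advances in the positive direction, and two jaws advance toward each other.

Stage $i$ ends at a multiple of $q_{i+1}$, with the winner's $f_i$-coordinate equal to that of $w^{[q_{i+1}]}$. The copying in stage $i+1$ is therefore feasible.

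\emph{Termination.} At the start of stage $i\ge2$, the point $p$ agrees with $w^{[q_{i-1}]}$ along $f_i$. By Lemma~\ref{lem_coarse}(i), $g$ differs from this coordinate by at most $6rq_{i-1}$. So $g$ lies between the jaws. Over a block, $g$ changes by at most $rq_{i+1}$. Hence, after a block without a winner, $g$ lies strictly between the advanced jaws. The stage thus lasts at most $6q_{i-1}$ steps.

In stages $0$ and $1$, the same argument keeps $g$ between the jaw and $n-1$. Each of them lasts at most $q_0$ steps. The total duration is at most $2q_0+6\sum_{i=1}^{k-1}q_i\le8\kappa^k$. Since $q_k=q_{k+1}=1$, the last winner agrees with $w$ in both coordinates. It carries one squad at offset zero, and we designate that squad.

\emph{Counting.} Given the earlier stages, stage $i$ is determined by four items. The number of blocks has at most $6\kappa^2$ values. The winner has at most two. By Lemma~\ref{lem_coarse}(iii), the winner's final $f_i$-coordinate has at most $2r+1$ values. The copied coordinate runs over at most $6\kappa$ blocks of length $q_i$, so it has at most $(2r+1)^{6\kappa}$ possible courses. Multiplying over the $k+1$ stages gives the bound.
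\hfill$\square$

The saving has a simple source. While the jaws close in one coordinate, the other needs to be followed only coarsely. At the moment of closing, the first coordinate is matched finely at almost no cost, and the two coordinates exchange roles.

\subsection{Confirmation under False Alarms}

Suppose that a squad of $\lambda=\lambda_+$ searchers stands at a cell $z_0$ at time $t^*$. A \emph{confirmation test of length $L$} has steps $l=1,\dots,L$.

At time $t^*+l$ the squad stands at $z_{l-1}$. It draws $z_l$ uniformly from the $d\le D$ grid cells within distance $r$ of $z_{l-1}$. It covers all these cells because $r_s\ge r$. The step \emph{passes} if three conditions hold: all $\lambda$ reports at $z_l$ are positive, all the squad's reports at the other $d-1$ cells are negative, and an independent coin with bias $(1-p_f)^{\lambda(D-d)}$ shows heads. The coin only compensates for the boundary. If all $L$ steps pass, the team declares $z_L$.

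\begin{lemma}\label{lem_confirm}
Suppose that $\PP(z_0=w_{t^*})\ge1/M$ with $M\ge2$, and let $L=\lceil\log_2(2M/\delta)\rceil$. Then the test makes a correct declaration with probability at least $M^{-C}$. The probability of a wrong declaration is at most $\delta$ times that of a correct one.
\end{lemma}

\noindent\textbf{Proof.}
Call $z_l$ \emph{right} if $z_l=w_{t^*+l}$, and put $\gamma=p_d^\lambda(1-p_f)^{\lambda(D-1)}>0$. Given the positions and $z_l$, step $l$ passes with probability
$$
\begin{cases}
\gamma,&\text{if $z_l$ is right},\\
\gamma\,\Omega^{-\lambda},&\text{if the target is at one of the other $d-1$ cells},\\
\gamma\,\omega^{-\lambda},&\text{otherwise}.
\end{cases}
$$
Let $g_l$ be the probability that the first $l$ steps pass and $z_l$ is right. If $z_{l-1}$ is right, the target's next cell is among the $d$ candidates, and $z_l$ is drawn independently of it. Thus $g_l\ge(\gamma/D)g_{l-1}$. It follows that $g_L\ge(\gamma/D)^L/M\ge M^{-C}$.

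Classify a wrong declaration by the last index $l<L$ at which $z_l$ is right, if there is one. Using $\Omega\ge\omega$, its probability is at most
\begin{align*}
\sum_{l=0}^{L-1}g_l\,\gamma\Omega^{-\lambda}(\gamma\omega^{-\lambda})^{L-l-1}+(\gamma\omega^{-\lambda})^L
&\le g_L\bigg(D\Omega^{-\lambda}\sum_{i\ge0}(D\omega^{-\lambda})^i+M(D\omega^{-\lambda})^L\bigg)\\
&\le g_L\Big(\frac\delta2+M2^{-L}\Big)\le\delta g_L ,
\end{align*}
where the second line uses \eqref{eq_lambda}.
\hfill$\square$

\subsection{The Algorithm and the Trade-off}

Algorithm~\ref{alg} combines the two parts. It keeps no belief map. A server broadcasts one plan per trial, and only the designated squad exchanges reports.

\begin{algorithm}[!ht]
\caption{Intercept and confirm}\label{alg}
\begin{algorithmic}
\STATE Form $2^{k-1}$ squads of $\lambda_+$ searchers. Any other searchers stand still.
\STATE Let $M$ be the number of plans produced by the rule of Lemma~\ref{lem_tree}.
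\REPEAT
\STATE The squads go to their starting cells.
\STATE The server draws one of the $M$ plans uniformly and broadcasts it.
\STATE Each squad follows its trajectory until the plan's end time.
\STATE The designated squad runs a confirmation test of length $\lceil\log_2(2M/\delta)\rceil$.
\UNTIL{a cell is declared}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_upper}
Suppose Assumption~\ref{ass_main} holds, $k\ge1$ and $m\ge2^{k-1}\lambda_+$. Then Algorithm~\ref{alg} is reliable, and
$$
\ln T^*(n,m)\le C\,k\,n^{1/k}.
$$
\end{theorem}

\noindent\textbf{Proof.}
Condition on the history before a plan is drawn. Temporarily fix the target's seed and all the bits that generate reports. The target's position at each time is then a function of the searchers' earlier positions. Playing the informed rule against this function produces one of the $M$ plans. If the server draws that plan, then by induction on time the actual play is the same. The designated squad then ends on the target.

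Averaging gives $\PP(z_0=w_{t^*})\ge1/M$, so Lemma~\ref{lem_confirm} applies to each trial, given the past. The expected number of trials is at most $M^C$. Summing over trials, a wrong declaration has probability at most $\delta$. A trial takes at most $n+8\kappa^k+L$ steps. The bound follows from $\ln M\le Ck\kappa$ and $\kappa\le2n^{1/k}$.
\hfill$\square$

Theorems~\ref{thm_lower} and~\ref{thm_upper} together give our main result.

\begin{theorem}\label{thm_main}
Suppose Assumption~\ref{ass_main} holds.
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item Fix $m\ge\lambda_+$ and put $k_\pm=1+\lfloor\log_2(m/\lambda_\pm)\rfloor$. For all large $n$,
$$
\frac{n^{1/k_-}}{(\ln n)^C}\le\ln T^*(n,m)\le C\,k_+\,n^{1/k_+}.
$$
Thus $T^*(n,m)=\exp(n^{1/k+o(1)})$ whenever $2^{k-1}\lambda_+\le m<2^k\lambda_-$. For accurate sensors this holds for every $m$, with $k=1+\lfloor\log_2m\rfloor$.

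\item Let $m_A(n)$ be the least $m$ with $T^*(n,m)\le n^A$. For every $\eta\in(0,1)$ there is $A_0$ such that, for all $n\ge A\ge A_0$,
$$
\tfrac12\,n^{(1-\eta)/\log_2A}\le m_A(n)\le\lambda_+\,n^{1/\log_2A}.
$$
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
(i) The upper bound is Theorem~\ref{thm_upper}. Since $m<2^{k_-}\lambda_-$, some fixed $\varepsilon\in(0,1/2]$ satisfies $m<\lambda_-\beta^{k_-}$. For large $n$ we have $\Theta\le(\ln n)^2$, and Theorem~\ref{thm_lower} applies.

(ii) For the upper bound take $k=\lceil\ln n/\ln A\rceil\le2\ln n/\ln A$. Then $n^{1/k}\le A$, so $Ckn^{1/k}\le A\ln n$ once $\ln A\ge2C$. The team needed in Theorem~\ref{thm_upper} has size $2^{k-1}\lambda_+\le\lambda_+n^{1/\log_2A}$.

For the lower bound choose $\varepsilon\in(0,1/2]$ with $\log_2\beta\ge(1-\eta)(1+\varepsilon)$, and put $k=\lfloor\ln n/((1+\varepsilon)\ln A)\rfloor$. If $k\ge1$, then $\nu\ge A^{1+\varepsilon}$. For large $A_0$ this gives $\nu\ge\Theta^C$ and
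$$
\frac{k\nu}{\Theta^C}=\frac{\nu}{\Theta^C\ln\nu}\,\ln n>\nu^{1/(1+\varepsilon)}\ln n\ge A\ln n .
$$
Theorem~\ref{thm_lower} therefore yields $m_A(n)\ge\beta^k$. This is also true for $k=0$. Finally,
$$
\beta^k\ge\tfrac12\,\beta^{\ln n/((1+\varepsilon)\ln A)}\ge\tfrac12\,n^{(1-\eta)/\log_2A},
$$
as claimed.
\hfill$\square$

In part (ii), $A$ may grow with $n$. Since $m_A(n)$ is nonincreasing in $A$, every polynomial deadline requires a team of polynomial size.

The proofs also settle how quickly the target can be covered at all. This is the quantity on which the criterion of \cite{ZLL} rests, and here the exponent is exact for all sensors.

\begin{corollary}\label{cor_cover}
Suppose Assumption~\ref{ass_main} holds, fix $m\ge1$, and let $k=1+\lfloor\log_2m\rfloor$. The minimax expected time until some searcher first covers the target is $\exp(n^{1/k+o(1)})$.
\end{corollary}

\noindent\textbf{Proof.}
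Use Proposition~\ref{prop_evade} with $\lambda=1$ and a fixed $\varepsilon$ such that $m<\beta^k$. The target is not covered before $\zeta$, which gives the lower bound. For the upper bound, repeat random plans with squads of one searcher. Each trial reaches the target with probability at least $1/M$.
\hfill$\square$

Both the target's sight and the absence of a speed advantage are needed for the lower bound.

\begin{proposition}\label{prop_fast}
Let $p_f<p_d$ and $r_s\ge r=r_{m,t}$. A team of $\lambda_+$ searchers locates the target with error probability at most $\delta$ in expected time at most $n^C$ in either of the following cases:
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item $r_{m,s}\ge r+1$;
\item $r_{m,s}=r$, and the target's path does not depend on the searchers or their reports.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
(i) We give an informed rule for one squad with polynomially many plans. Let $q$ run through the powers of two, from the first one that is at least $n$ down to $1$. For each $q$, the squad spends $9rq$ steps moving each coordinate toward that of $w^{[q]}$ by up to $r+1$ per step. The initial gap is at most $9rq$, by the choice of the first $q$ and by Lemma~\ref{lem_coarse}(i) for the later ones. The gap shrinks by at least one per step until it vanishes, and then it stays zero. So each stage ends on $w^{[q]}$, and the last ends on the target.

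A stage consists of $9r$ blocks. By Lemma~\ref{lem_coarse}(iii), it has at most $C$ possible courses given its starting point. Hence $M\le n^C$, and the proof of Theorem~\ref{thm_upper} applies.

(ii) In each trial, the squad is at a uniformly random cell $n$ steps after the trial begins. Lemma~\ref{lem_confirm} then applies with $M=n^2$.
\hfill$\square$

\section{Numerical Examples}\label{sec-num}

Table~\ref{tab} evaluates Theorem~\ref{thm_main}(i) for three sensor settings used in \cite{ZLL}, with $r=1$, $r_s\ge1$ and $\delta=0.05$. The entries are computed from \eqref{eq_lambda}. They are not simulation results, and they describe large grids only.

\begin{table}[!ht]
\centering
\begin{tabular}{ccccccccc}
\toprule
$p_d$&$p_f$&$\Omega$&$\lambda_-$&$\lambda_+$&$m=4$&$m=7$&$m=8$&$m=16$\\
\midrule
$0.95$&$0.02$&$931$&$1$&$1$&$1/3$&$1/3$&$1/4$&$1/5$\\
$0.8$&$0.1$&$36$&$1$&$2$&$[1/3,1/2]$&$[1/3,1/2]$&$[1/4,1/3]$&$[1/5,1/4]$\\
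$0.6$&$0.2$&$6$&$2$&$4$&$[1/2,1]$&$[1/2,1]$&$[1/3,1/2]$&$[1/4,1/3]$\\
\bottomrule
\end{tabular}
\caption{The limit of $\ln\ln T^*(n,m)/\ln n$, or an interval containing its limit points.}
\label{tab}
\end{table}

The sensors in the first row are accurate, so the exponent is known for every team size. Going from four searchers to seven leaves it unchanged, while the eighth searcher lowers it. The last row shows that poor sensors provably raise the exponent.

\section{Conclusions}\label{sec-con}

For a target that sees the searchers and matches their speed on a square grid, we determined the trade-off between reliable search time and team size at the level of exponents. The same halving appears on both sides. The target can hold off half of the team at each scale, and the team can gain one scale by giving up half of its members. False alarms and missed detections act by dividing the team into squads.

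Three gaps remain. The bounds on $\ln T^*$ for a fixed team differ by a power of $\ln n$ even when their exponents agree. For teams with $2^j\lambda_-\le m<2^j\lambda_+$ for some $j$, the exponents themselves do not agree. For a deadline $n^A$, the exponent of the team size is determined only asymptotically in $A$.

\end{document}
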